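# A Two-Sided Approximation for the Fisher Information of Hard-Limited Zero-Mean Gaussian Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Fisher information $F(\theta)$ carried by the signs of $M$ zero-mean Gaussian signals whose positive definite covariance depends on a parameter $\theta$. Since its definition involves $2^M$ orthant probabilities, it is commonly replaced by moment-based lower bounds. We show that the bounds built from statistics of degree two or three can be too small by an arbitrarily large factor, already for $M=4$. Degree four suffices up to a polynomial factor: $F(\theta)$ is at most $CM^{13}$ times the largest information in any four channels. Here $C$ is an absolute constant, however ill-conditioned the covariance is. A closed-form expression in partial correlations also determines $F(\theta)$ within a factor of this order. The proof yields a randomized algorithm which computes $F(\theta)$ to relative error $\varepsilon$. Its number of real arithmetic operations is polynomial in $M$, $1/\varepsilon$ and the logarithm of the condition number of the correlation matrix. As applications, we derive low-noise laws for the exact Fisher information of one-bit arrays.

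**Index Terms.** Cramér-Rao lower bound, Fisher information, hard-limiter, moment bounds, one-bit arrays, orthant probability, partial correlation.

## I. Introduction

Assume that a receiver observes $M\ge2$ jointly Gaussian signals and keeps only their signs,
$$
Z=\operatorname{sign}(Y),\qquad Y\sim\mathcal N(0,R(\theta)).\tag{1}
$$
The unknown parameter $\theta$ may be a direction of arrival, a source power or a noise level. This model describes one-bit array processing and spectral analysis [4]–[8]. To judge such a receiver, its designer needs to know how much information about $\theta$ survives the hard-limiters.

Throughout, $R(\theta)$ is positive definite and continuously differentiable. Positive channel gains do not affect $Z$, so we normalize $R(\theta)$ to have unit diagonal for all $\theta$. A dot denotes $\partial_\theta=\partial/\partial\theta$, and $a\lesssim b$ means $a\le Cb$ with an absolute constant $C$.

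### A. The Fisher Information of a Hard-Limited Array

With $p(z)=\Pr\{Z=z\}$, the Fisher information is
$$
F(\theta)=\sum_{z\in\{-1,1\}^M}\frac{\dot p(z)^2}{p(z)}.\tag{2}
$$
The sum has exponentially many terms, each requiring a Gaussian orthant probability. Direct simulation does not remove the difficulty. When $R$ is nearly singular, as it is at high signal-to-noise ratio (SNR), very rare patterns can carry most of the information.

For $A\subseteq\{1,\dots,M\}$, we write $F_A(\theta)$ for the information in the sub-array $(Z_i)_{i\in A}$.

### B. Fisher Information Lower Bounds

A tractable substitute for (2) is
$$
S_k(\theta)=\sup_{\deg g\le k}\frac{\big(\partial_\theta \operatorname E[g(Z)]\big)^2}{\operatorname{var}g(Z)},\tag{3}
$$
where $g$ runs over polynomials with positive variance. This is the squared norm of the projection of the score onto polynomials of degree at most $k$. It requires output moments up to order $2k$. Every function of $k$ signs is such a polynomial, so
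$$
\max_{|A|\le k}F_A(\theta)\le S_k(\theta)\le F(\theta).\tag{4}
$$

Bounds of this type appear in [2], [3]. For a scalar output, Stein and Nossek [1] expressed $S_2$ through the mean, variance, skewness and kurtosis, and tested its quality on examples. Its multivariate form has been used to analyze the model (1) in [4]–[6]. For correlated binary regression, the efficiency of moment methods is examined in [10]. None of these works gives a converse to (4) that holds for all covariance models.

In fact, no such converse holds for $k\le3$. Let $M=4$, and let every correlation equal $\rho=(\theta-1)/3$, with $0<\theta<1$. The correlation of two channels given the other two is $(\theta-1)/(1+2\theta)$. Plackett's formula [9] therefore gives, for the pattern $z=(1,1,1,1)$,
$$
\dot p(z)=\frac{1}{2\pi^2\sqrt{1-\rho^2}}\arccos\frac{1-\theta}{1+2\theta}\asymp\theta^{1/2},\qquad\theta\to0.\tag{5}
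$$
At $\theta=0$ the four inputs sum to zero and $p(z)=0$. Hence $p(z)\asymp\theta^{3/2}$ and $F(\theta)\gtrsim\theta^{-1/2}$.

The score is even and invariant under permutations. Thus both $S_2$ and $S_3$ are attained by $g=(\sum_iZ_i)^2$. By the arcsine law,
$$
\operatorname E[g]=4+\frac{24}{\pi}\arcsin\rho,
$$
which tends to $1.40\ldots$ and has a bounded derivative. Since $g\in\{0,4,16\}$, we have $\operatorname{var}g\ge \operatorname E[g](4-\operatorname E[g])$. Consequently $S_2=S_3$ stays bounded, and
$$
F(\theta)/S_3(\theta)\to\infty\qquad\text{as }\theta\to0.\tag{6}
$$

### C. Contribution and Outline

The example suggests that larger arrays could hide information in patterns of ever higher order. We show that this stops at order four. For every zero-mean model (1),
$$
\Lambda(\theta)\lesssim\max_{|A|\le4}F_A(\theta)\le S_4(\theta)\le F(\theta)\lesssim M^{13}\Lambda(\theta),\tag{7}
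$$
where $\Lambda$ is an elementary expression containing no orthant probabilities. In view of (6), four is the smallest degree at which the moment bound has a guarantee independent of the covariance.

Section II introduces $\Lambda$ and proves the first inequality. Section III proves the last one. Section IV turns the proof into a polynomial-time randomized approximation of $F(\theta)$ to any relative accuracy. Section V derives low-noise laws.

The closest algorithmic work known to us is [11], which estimates a Gaussian mean from convex coarse observations. It assumes a known covariance and a lower bound on the information preserved. Here the covariance carries the parameter, and the preserved information is the quantity to be found.

## II. A Closed-Form Information Bound

Let $R_A$ be the principal submatrix on $A$, with $\det R_\emptyset=1$. Denote by $\tau_i^A$ the standard deviation of $Y_i$ given the other inputs in $A$. Denote by $\rho_{ij}^A$ the correlation of $Y_i$ and $Y_j$ given the other inputs in $A$. The Schur complement identities read
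$$
(\tau_i^A)^2=\frac{\det R_A}{\det R_{A\setminus i}},\qquad
1-(\rho^A_{ij})^2=\frac{\det R_A\,\det R_{A\setminus\{i,j\}}}{\det R_{A\setminus i}\,\det R_{A\setminus j}}.\tag{8}
$$
Let $\hat\Omega_A$ be $R_A^{-1}$ normalized to unit diagonal. Its off-diagonal entries are $-\rho_{ij}^A$. Put
$$
\kappa_A=\sqrt{\det\hat\Omega_A}=\frac{\prod_{i\in A}\tau_i^A}{\sqrt{\det R_A}}.\tag{9}
$$
Conditioning reduces variance, so (8) gives $\kappa_A\le\kappa_{A\setminus i}$. We define the information measure
$$
\boxed{\ \Lambda(\theta)=\max_{2\le|A|\le4}\ \max_{i\ne j\in A}\ \kappa_A\left(\frac{\dot\rho^A_{ij}}{1-(\rho^A_{ij})^2}\right)^2.\ }\tag{10}
$$
It is invariant under channel gains and can also be evaluated from an unnormalized covariance.

We further write $\delta_A=\partial_\theta\ln\det R_A$. Then $\delta_A=0$ for $|A|\le1$, and (8) gives
$$
\delta_A=\delta_{A\setminus i}+\delta_{A\setminus j}-\delta_{A\setminus\{i,j\}}+\partial_\theta\ln\big(1-(\rho_{ij}^A)^2\big).\tag{11}
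$$

### A. Scores and Partial Correlations

We first show that, for $n=|A|\le4$,
$$
|\delta_A|+\max_{i\ne j\in A}\frac{|\dot\rho^A_{ij}|}{1-(\rho^A_{ij})^2}\lesssim\max_{z\in\{-1,1\}^A}|\partial_\theta\ln p_A(z)|,\tag{12}
$$
where $p_A$ is the law of the sub-array.

All derivatives are linear in $\dot R$. It therefore suffices to bound the left side when the right side is at most one. This hypothesis passes to sub-arrays, whose scores are conditional averages.

We use induction on $n$, the case $n=1$ being trivial. Suppose that the left side tends to infinity along a sequence of models. By induction, it is $O(1)$ for all proper subsets of $A$.

Multiply the inputs by constants so that their precision matrix $\Omega$ has unit diagonal at the parameter value considered. Along a subsequence, $\Omega$ converges to a Gram matrix $\Omega^\infty$ of unit vectors. After changing signs of channels, all these vectors have positive inner product with one common vector. Hence
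$$
x^{\mathsf T}\Omega x\ge c|x|^2\qquad\text{for }x\in\mathbb R_+^n,
$$
with one $c>0$ for all $\Omega$ near $\Omega^\infty$. The all-positive pattern has probability
$$
p_+=(2\pi)^{-n/2}\kappa_A\int_{\mathbb R_+^n}e^{-x^{\mathsf T}\hat\Omega_Ax/2}\,dx.\tag{13}
$$
The integral is a smooth positive function of the matrix near $\Omega^\infty$. There are two cases.

*All entries of $\Omega^\infty$ have modulus one.* Then $|\rho_{ij}^A|\to1$, and (11) gives $\dot\rho_{ij}^A=o(1)(1+|\delta_A|)$. By (8) and (9), $\partial_\theta\ln\kappa_A=\frac{n-1}{2}\delta_A+O(1)$. Differentiating (13), we obtain
$$
\partial_\theta\ln p_+=\Big(\frac{n-1}{2}+o(1)\Big)\delta_A+O(1).
$$
Thus $\delta_A$ and all $\dot\rho^A_{ij}$ are bounded.

*Some entry, say $\Omega^\infty_{12}$, has modulus below one.* Split the rescaled input as $(x',x'')$, with $x'=(x_1,x_2)$. Let $Q$ be the precision matrix of $x''$, and let $\mathcal N(\beta x'',\Gamma)$ be the conditional law of $x'$. The matrices $Q,\beta,\Gamma$ converge, and the limit of $\Gamma$ is positive definite.

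The precision matrix of every proper sub-array has diagonal entries at most one. By induction and (8), its derivative is bounded. For the sub-array omitting channel 2, its first row is $(1,-\beta_{1\cdot})/\Gamma_{11}$, and similarly for the one omitting channel 1. It follows that
$$
\dot\Gamma_{11},\quad\dot\Gamma_{22},\quad\dot\beta,\quad\dot Q,\quad\partial_\theta\ln\det Q
$$
are bounded. Only $\dot\Gamma_{12}$ remains.

With $\varphi_\Gamma$ the $\mathcal N(0,\Gamma)$ density, $p_+$ is a constant times $\sqrt{\det Q}\,J$, where
$$
J=\int_{\mathbb R_+^n}\varphi_\Gamma(x'-\beta x'')\,e^{-x''^{\mathsf T}Qx''/2}\,dx.
$$
This function of $(\Gamma,\beta,Q)$ is smooth and positive near the limit. Plackett's identity $\partial\varphi_\Gamma/\partial\Gamma_{12}=\partial_1\partial_2\varphi_\Gamma$ gives
$$
\frac{\partial J}{\partial\Gamma_{12}}=\int_{\mathbb R_+^{n-2}}\varphi_\Gamma(-\beta x'')\,e^{-x''^{\mathsf T}Qx''/2}\,dx'',\tag{14}
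$$
which has a strictly positive limit. Since $|\partial_\theta\ln p_+|\le1$, the derivative $\dot\Gamma_{12}$ is bounded. Hence so are $\delta_A=\partial_\theta\ln(\det\Gamma/\det Q)$, the matrix $\dot\Omega$, and all $\dot\rho_{ij}^A$.

In both cases, (11) also bounds $\partial_\theta\ln(1-\rho^2)$ for every $\rho=\rho_{ij}^A$. The inequality
$$
\frac{|\dot\rho|}{1-\rho^2}\le|\dot\rho|+\tfrac12\big|\partial_\theta\ln(1-\rho^2)\big|
$$
now gives a contradiction, which proves (12).

### B. Derivation of the Lower Bound

Formula (13) holds for each orthant, and $x^{\mathsf T}\hat\Omega_Ax\le4|x|^2$. Thus $p_A(z)\gtrsim\kappa_A$ for every $z$. Keeping only the pattern with the largest absolute score in $F_A$ and applying (12), we arrive at
$$
\Lambda(\theta)\lesssim\max_{|A|\le4}F_A(\theta).\tag{15}
$$

## III. Approximation Quality

We now bound $F$ from above. If $\Lambda=0$, then $\dot R=0$ and $F=0$. Otherwise, by homogeneity in $\dot R$, we may assume $\Lambda=1$.

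### A. A Surrogate Score

Let $\varphi$ be the density of $Y$, and put $\Omega=R^{-1}$. The input score is
$$
s(y)=\tfrac12\big(y^{\mathsf T}\Omega\dot R\Omega y-\operatorname{tr}\Omega\dot R\big),
$$
and $\dot p(z)$ is the integral of $s\varphi$ over the orthant $\mathcal Y(z)$ belonging to $z$. For ill-conditioned $R$, most of $s$ cancels in this integral. We construct a function with the same orthant integrals from which this cancellation has been removed.

For $y$ with nonzero entries, define
$$
\begin{gathered}
D=\operatorname{diag}(y)^2,\qquad W=(R+D)^{-1},\qquad B=DW\dot RWD,\\
G=\operatorname{diag}(y)^{-1}R\operatorname{diag}(y)^{-1},\qquad N=(I+G)^{-1}.
\end{gathered}\tag{16}
$$
Then $N_{ij}=y_iy_jW_{ij}$ and $B_{ij}=-y_iy_j\dot N_{ij}$, where derivatives in $\theta$ are taken at fixed $y$. The matrix $B$ is the derivative of $(\Omega+D^{-1})^{-1}$. This choice is motivated by the ellipsoids of interior-point methods [12].

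From $(\Omega+D^{-1})DW=\Omega$ we get
$$
\Omega\dot R\Omega=(\Omega+D^{-1})B(\Omega+D^{-1}),\qquad
\operatorname{tr}\Omega\dot R=\operatorname{tr}\big((\Omega+D^{-1})B\big)+\operatorname{tr}W\dot R.
$$
With $u=\Omega y$, this gives
$$
2s=\sum_{i,j}B_{ij}(u_iu_j-\Omega_{ij})+2\sum_{i,j}\frac{B_{ij}}{y_j}u_i+\sum_{i\ne j}\frac{B_{ij}}{y_iy_j}-\operatorname{tr}W\dot R.\tag{17}
$$

Write $\partial_i=\partial/\partial y_i$. Then $u_i\varphi=-\partial_i\varphi$ and $(u_iu_j-\Omega_{ij})\varphi=\partial_i\partial_j\varphi$. Moreover, $B_{ij}=y_i^2y_j^2(W\dot RW)_{ij}$, and $W$ is smooth on $\mathbb R^M$ with polynomially bounded derivatives. Integration by parts on an orthant therefore produces no boundary terms. The function $T$ defined by
$$
2T=\sum_{i,j}\partial_i\partial_jB_{ij}+2\sum_{i,j}\partial_i\frac{B_{ij}}{y_j}+\sum_{i\ne j}\frac{B_{ij}}{y_iy_j}-\operatorname{tr}W\dot R\tag{18}
$$
consequently satisfies
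$$
\dot p(z)=\int_{\mathcal Y(z)}T(y)\varphi(y)\,dy\qquad\text{for every }z.\tag{19}
$$

To estimate $T$, let $\mathcal E_i=y_i\partial_i$. The three sums in (18) contribute
$$
-\big[(1+\mathcal E_i)(3+\mathcal E_j)+1\big]\dot N_{ij}\quad(i\ne j),\qquad
-(1+\mathcal E_i)(4+\mathcal E_i)\dot N_{ii}\quad(i=j).
$$
For $i\ne j$, direct differentiation gives
$$
\mathcal E_iN_{ij}=(1-2N_{ii})N_{ij},\qquad
\mathcal E_jN_{ii}=-2N_{ij}^2,\qquad
\mathcal E_iN_{ii}=2N_{ii}(1-N_{ii}).
$$
Each contribution is thus the $\theta$-derivative of a fixed polynomial in $N_{ii},N_{ij},N_{jj}$ that is divisible by $N_{ij}$. Since $0\preceq N\preceq I$, its modulus is at most a constant times
$$
|\dot N_{ij}|+|N_{ij}|\big(|\dot N_{ii}|+|\dot N_{jj}|\big).
$$
The rows of $N$ have Euclidean norm at most one. Summing by the Cauchy-Schwarz inequality, we find
$$
|T|\lesssim M\|\dot N\|_{\mathrm F}+|\operatorname{tr}W\dot R|,\qquad\operatorname{tr}W\dot R=\partial_\theta\ln\det(I+G).\tag{20}
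$$

### B. Minors Involving at Most Four Channels

Call $H(\theta)$ a *rescaling* if it is the covariance of a sub-array whose inputs are multiplied by nonzero constants independent of $\theta$. Put
$$
h_A=\det H_A,\qquad h_*=\max_{|A|\le4}h_A\ge1,
$$
where the maximum runs over subsets of that sub-array, including the empty set. Call a minor of $H$ *short* if its row and column sets differ in at most one index each and together involve at most four channels. Every short minor has modulus at most $h_*$. We need a bound on its derivative.

By (10), (11) and the monotonicity of $\kappa_A$, for $n=|A|\le4$,
$$
|\dot\rho_{ij}^A|\le\big(1-(\rho_{ij}^A)^2\big)\kappa_A^{-1/2},\qquad|\delta_A|\lesssim\kappa_A^{-1/2}.\tag{21}
$$
Also $\dot h_A=\delta_Ah_A$, and (8) and (9) give
$$
\kappa_A^{-1/2}=h_A^{(1-n)/4}\prod_{k\in A}h_{A\setminus k}^{1/4}\le h_*^{1/4}\Big(\frac{h_*}{h_A}\Big)^{(n-1)/4}.\tag{22}
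$$
Hence $|\dot h_A|\lesssim h_*^{5/4}$ for $n\le4$, and $|\partial_\theta\sqrt{h_A}|\lesssim h_*^{3/4}$ for $n\le3$.

A nonprincipal short minor has rows $A\setminus i$ and columns $A\setminus j$. It equals $\pm\sqrt P\,\rho^A_{ij}$, where $P=h_{A\setminus i}h_{A\setminus j}$. We have just seen that $|\partial_\theta\sqrt P|\lesssim h_*^{5/4}$. By (8) and (22),
$$
1-(\rho_{ij}^A)^2\le\Big(\frac{h_Ah_*}{P}\Big)^{3/4},\qquad
\kappa_A^{-1/2}\le h_A^{-3/4}P^{1/4}h_*^{1/2},
$$
where the first inequality uses $x\le x^{3/4}$ on $[0,1]$. Together with (21), these give $\sqrt P\,|\dot\rho_{ij}^A|\le h_*^{5/4}$. Therefore every short minor $m$ satisfies
$$
|\dot m|\lesssim h_*^{5/4}.\tag{23}
$$

### C. Reduction from Five Channels to Four

For a set $K$ of channels with complement $K^c$, introduce the principal pivot transform [13]
$$
\Psi=\begin{pmatrix}Q&-\beta^{\mathsf T}\\ \beta&\Gamma\end{pmatrix},\qquad
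Q=H_K^{-1},\quad\beta=H_{K^c,K}Q,\quad\Gamma=H_{K^c}-\beta H_{K,K^c}.\tag{24}
$$
If $x=Hv$, then $\Psi$ maps $(x_K,v_{K^c})$ to $(v_K,x_{K^c})$. These two vectors add up to $(I+H)v$. With $\Pi$ the coordinate projection onto $K$, it follows that
$$
\begin{aligned}
(I+\Psi)^{-1}&=\Pi+(I-2\Pi)(I+H)^{-1},\\
\det(I+H)&=h_K\det(I+\Psi).
\end{aligned}\tag{25}
$$

Call $K$ *admissible* if $|K|\le3$ and all entries of $\Psi$ lie in $[-1,1]$. We show that, for admissible $K$,
$$
|\delta_K|+\max_{a,b}|\dot\Psi_{ab}|\lesssim h_K^{1/4}.\tag{26}
$$

Each entry of $\Psi$ depends only on $K$ and at most two further channels, so we restrict $H$ to these. Since $\det(I+H)$ is the sum of all principal minors, (25) gives $h_*\lesssim h_K$. By (23), $|\delta_K|\lesssim h_K^{1/4}$, and every ratio of a short minor to $h_K$ has derivative $O(h_K^{1/4})$.

By Cramer's rule, all entries of $\Psi$ are such ratios up to sign, with one exception. The exception is $\Gamma_{ij}$ with $i\ne j$ and $|K|=3$, which involves five channels.

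In this case, fix $k\in K$ and put $K'=K\setminus k$. Conditioning on $K'$ gives two further ratios of short minors to $h_K$:
$$
\begin{aligned}
\frac{\det H_{K'\cup i,\,K'\cup j}}{h_K}&=Q_{kk}\Gamma_{ij}+\beta_{ik}\beta_{jk},\\
\frac{h_{K'\cup\{i,j\}}}{h_K}&=Q_{kk}(\Gamma_{ii}\Gamma_{jj}-\Gamma_{ij}^2)+\beta_{ik}^2\Gamma_{jj}+\beta_{jk}^2\Gamma_{ii}-2\beta_{ik}\beta_{jk}\Gamma_{ij}.
\end{aligned}\tag{27}
$$
All derivatives in (27) other than $\dot\Gamma_{ij}$ are already controlled. Differentiating both lines therefore yields
$$
\big(Q_{kk}+|\beta_{ik}\beta_{jk}|\big)\,|\dot\Gamma_{ij}|\lesssim h_K^{1/4}.\tag{28}
$$
The factor in parentheses may be small. However, (28) holds for every rescaling for which $K$ is admissible, and we can choose one in two steps. In both steps it suffices to watch $\beta$ and the diagonals of the positive definite matrices $Q$ and $\Gamma$.

First, divide each input $k\in K$ by a factor $t_k\ge1$. This multiplies $Q_{kk}$ by $t_k^2$ and the $k$-th column of $\beta$ by $t_k$. It leaves $\Gamma$ unchanged and does not increase $h_K$. We may therefore assume
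$$
\max\{Q_{kk},|\beta_{ik}|,|\beta_{jk}|\}=1\qquad\text{for each }k\in K.
$$
If some $Q_{kk}=1$, then (28) suffices. Otherwise one of the two rows of $\beta$ contains at least two entries of modulus one. Say $K=\{1,2,3\}$ and $|\beta_{i1}|=|\beta_{i2}|=1$.

Second, divide the inputs $i,1,2$ by a common factor $t\ge1$. The entries $\beta_{i1},\beta_{i2}$ do not change. Among the watched entries, only $Q_{11},Q_{22},|\beta_{j1}|,|\beta_{j2}|$ can increase. Choose the first $t$ at which one of them equals one. Then $K$ is still admissible, and the factor in (28) is at least one for $k=1$ or $k=2$.

The second step divides both $\dot\Gamma_{ij}$ and $h_K^{1/4}$ by exactly $t$. The bound $|\dot\Gamma_{ij}|\lesssim h_K^{1/4}$ thus holds before this step as well, and (26) is proved.

### D. Size of the Surrogate Score

For the matrix $G$ in (16), define
$$
\omega_A(y)=(\det G_A)^{1/4}=\frac{(\det R_A)^{1/4}}{\prod_{i\in A}|y_i|^{1/2}},\qquad\omega(y)=\max_{|A|\le4}\omega_A(y).\tag{29}
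$$
At the parameter value considered, choose the smallest $t\ge1$ such that, for $H=G/t^2$, the maximum $h_*$ is attained by a set $K$ with $|K|\le3$. Such a $t$ exists because the empty set is maximal for large $t$.

If $t>1$, then a four-element set is maximal for $G$ and, by continuity, also for $H$. Whether $t=1$ or $t>1$, we therefore have
$$
\omega=t^2h_K^{1/4}.
$$
Each entry of the transform of $H$ is, up to sign, a minor of order at most four divided by $h_K=h_*$. Since $|\det H_{A,A'}|\le\sqrt{h_Ah_{A'}}$, the set $K$ is admissible. This is the maximal-volume argument familiar from matrix approximation [14].

The transform $\Psi_G$ of $G$ has blocks $Q/t^2$, $\beta$ and $t^2\Gamma$. By (26), $\|\dot\Psi_G\|_{\mathrm F}\lesssim M\omega$. Its symmetric part is positive definite, so $\|(I+\Psi_G)^{-1}\|\le1$. Differentiating (25) for $G$ gives
$$
\|\dot N\|_{\mathrm F}\lesssim M\omega,\qquad|\partial_\theta\ln\det(I+G)|\lesssim M^{3/2}\omega.
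$$
Inserting this in (20) and restoring $\Lambda$, we obtain
$$
|T(y)|\lesssim M^2\sqrt{\Lambda}\;\omega(y).\tag{30}
$$

### E. Summation over the Output Patterns

The function $\omega^2$ is not integrable, so we must use the averaging within each orthant. Set $q=4/5$. Every convex body $\mathcal P\subset\mathbb R^n$ with $n\le4$ satisfies
$$
\int_{\mathcal P}\prod_{i=1}^n|y_i|^{-q}\,dy\lesssim|\mathcal P|^{1-q}.\tag{31}
$$
Indeed, by John's theorem, $\mathcal P$ lies in an ellipsoid of volume at most $n^n|\mathcal P|$. Write this ellipsoid as a translate of the image of the unit ball under a lower triangular matrix with positive diagonal $w_1,\dots,w_n$. Given the preceding coordinates, $y_i$ lies in an interval of length $2w_i$. The integral of $|y_i|^{-q}$ over such an interval is at most $2w_i^{1-q}/(1-q)$. Successive integration proves (31).

Fix $A$ with $1\le n=|A|\le4$. Write $Y=R^{1/2}X$ with $X$ standard Gaussian. Let $X'\in\mathbb R^n$ be the component of $X$ in the span of the rows indexed by $A$, and let $X''$ be the orthogonal component. Introduce $U$, uniform between zero and the Gaussian density at $X'$. Then $(X',U)$ has joint density one under the graph of that density, and $U\le1$.

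Given $(X'',U)$, the vector $X'$ is uniform on a ball. The $M$ hyperplanes $Y_i=0$ cut this ball into at most $\sum_{k\le n}\binom Mk\lesssim M^4$ convex pieces, on each of which $Z$ is constant. The map $X'\mapsto Y_A$ has Jacobian $\sqrt{\det R_A}$. By (31), the average of $\omega_A^{2q}$ on a piece $\mathcal P$ is therefore $O(|\mathcal P|^{-q})$. The conditional Jensen inequality gives
$$
\begin{aligned}
\operatorname E\Big[\operatorname E[\omega_A^{2q}\mid Z]^{1/q}\Big]
&\le \operatorname E\Big[\operatorname E[\omega_A^{2q}\mid Z,X'',U]^{1/q}\Big]\\
&\lesssim \operatorname E\int_0^1\sum_{\mathcal P}|\mathcal P|\cdot|\mathcal P|^{-1}\,du\lesssim M^4.
\end{aligned}\tag{32}
$$
For $A=\emptyset$ this bound is trivial.

There are $O(M^4)$ sets $A$. By the inequalities of Jensen and Hölder,
$$
\operatorname E\big[\operatorname E[\omega\mid Z]^2\big]
\le \operatorname E\Big[\Big(\sum_A\operatorname E[\omega_A^{2q}\mid Z]\Big)^{1/q}\Big]
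\lesssim(M^4)^{1/q}M^4=M^9.
$$
By (19), $F=\operatorname E[\operatorname E[T\mid Z]^2]$, so (30) gives $F\lesssim M^{13}\Lambda$. Together with (4), (6) and (15), this proves the following result.

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for every $M\ge2$ and every zero-mean model (1) with positive definite, continuously differentiable covariance,*
$$
c\,\Lambda(\theta)\le\max_{|A|\le4}F_A(\theta)\le S_4(\theta)\le F(\theta)\le CM^{13}\Lambda(\theta).
$$
*In contrast, $F/S_3$ is unbounded over these models already for $M=4$.*

For a vector parameter, the theorem applies in every direction. The Fisher information matrix is then at most $(C/c)M^{13}$ times the matrix form of $S_4$ in the positive semidefinite order.

## IV. Computation of the Fisher Information

The surrogate score also allows us to compute $F$ to any relative accuracy. Let $\lambda\le1$ be the smallest eigenvalue of $R$. In this section, put
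$$
\ell=2+\ln(1/\lambda),\qquad q=1-1/\ell.
$$

### A. Sampling the Informative Patterns

By (10) applied to pairs, $|\dot R_{ij}|\le\sqrt\Lambda$. Since $WDW\preceq W\preceq I/\lambda$, we have $\|\dot N\|_{\mathrm F}\le M\sqrt\Lambda/\lambda$. Hence (20) gives $|T|\lesssim M^2\sqrt\Lambda/\lambda$. Taking a weighted geometric mean with (30), and using $\lambda^{-2(1-q)}\le e^2$, we get
$$
T^2\lesssim M^4\Lambda\,\omega^{2q}.
$$

Generate a random input as follows.

1. Choose $A$ uniformly among the sets with at most four elements.
2. Draw the coordinates in $A$ in increasing order. Let $\mathcal N(\mu,\tau^2)$ be the Gaussian law of the next one given those already drawn. With probability $1/2$ use this law. Otherwise use the density $(2\ell\tau)^{-1}(\tau/|y|)^q$ on $[-\tau,\tau]$.
3. Draw the remaining coordinates from their conditional Gaussian law.

The resulting density is $L(y)\varphi(y)$, where $L$ is an explicit average of $O(M^4)$ products of likelihood ratios.

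Each likelihood ratio in step 2 is at least $(2\ell)^{-1}(\tau/|y|)^q$. For $|y|>\tau$ this holds because the ratio is $1/2$. For $|y|\le\tau$ it follows from the bound $(\sqrt{2\pi}\tau)^{-1}$ on the Gaussian density. The successive standard deviations have product $\sqrt{\det R_A}$. Thus $L\gtrsim M^{-4}\ell^{-4}\omega^{2q}$, and (15) gives
$$
T(y)^2\le b\,F(\theta)\,L(y),\qquad b=C'M^8\ell^4,\tag{33}
$$
with an absolute constant $C'\ge1$.

### B. A Bounded Unbiased Estimate

Draw $\tilde Y$ from $L\varphi$. Then draw $Y'$ from $\varphi$ conditioned on the orthant containing $\tilde Y$, and form
$$
\Xi=\frac{2\,T(\tilde Y)\,T(Y')}{L(\tilde Y)+L(Y')}.\tag{34}
$$
This weighting is the balance heuristic of multiple importance sampling [15]. Symmetrizing in the two integration variables and using (19), we find
$$
\operatorname E[\Xi]=\sum_z\frac1{p(z)}\iint_{\mathcal Y(z)^2}T(y)T(y')\varphi(y)\varphi(y')\,dy\,dy'=F(\theta).
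$$
By (33) and the inequality of arithmetic and geometric means, $|\Xi|\le bF(\theta)$.

To draw $Y'$, we use the following result on rounding and sampling [16]; see [17] for faster algorithms. Suppose a log-concave density on $\mathbb R^M$ can be evaluated up to a constant factor. Suppose also that we know a ball of radius $r$ inside its level set of probability $1/8$, and a bound $\varrho$ on the root mean square distance from the centre of this ball. Then the density can be sampled within total variation $\varepsilon_0$ in a number of operations polynomial in $M$, $1/\varepsilon_0$ and $\ln(\varrho/r)$.

Our conditional density is log-concave. Because an orthant is a cone, $Y'^{\mathsf T}\Omega Y'$ has the $\chi^2_M$ law, so $\operatorname E|Y'|^2\le M^2$. Put $r=\sqrt{\lambda/M}/20$. The ball of radius $r$ centred at $rz$ lies in the closure of $\mathcal Y(z)$, and on it $y^{\mathsf T}\Omega y\le1/100$. Since $\Pr\{\chi_M^2\le1/100\}<1/8$, the result applies with $\ln(\varrho/r)\lesssim\ell+\ln M$.

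With $\varepsilon_0=\varepsilon/(4b)$, the bias of $\Xi$ is at most $\varepsilon F/2$. By Hoeffding's inequality, the average of $\lceil8b^2\varepsilon^{-2}\ln(2/\eta)\rceil$ independent copies is within $\varepsilon F/2$ of its mean with probability at least $1-\eta$. Both $T$ and $L$ can be evaluated in polynomially many operations. This proves the second result.

**Theorem 2.** *For the zero-mean model (1), given $R(\theta)\succ0$, $\dot R(\theta)$ and $\varepsilon,\eta\in(0,1)$, a randomized algorithm returns $\hat F$ with*
$$
\Pr\big\{|\hat F-F(\theta)|\le\varepsilon F(\theta)\big\}\ge1-\eta.
$$
*Its number of real arithmetic operations, elementary function evaluations and scalar random draws is polynomial in $M$, $1/\varepsilon$, $\ln(1/\eta)$ and $\ln(1/\lambda)$.*

## V. Applications of the Information Bound

For a fixed array size, Theorem 1 shows that $F$ and $\Lambda$ have the same order in every limit. We give two examples. Both use the implication
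$$
-aR_A\preceq\dot R_A\preceq aR_A\quad\Longrightarrow\quad\frac{|\dot\rho_{ij}^A|}{1-(\rho_{ij}^A)^2}\le a,\tag{35}
$$
which holds for unnormalized covariances as well.

To verify it, note that the hypothesis passes to $\Omega=R_A^{-1}$. Scale by constants so that $\Omega_{ii}=\Omega_{jj}=1$ at the point considered. The quotient in (35) is then half the absolute difference of the logarithmic derivatives of $\Omega_{ii}+\Omega_{jj}\pm2\Omega_{ij}$. Each of these has modulus at most $a$.

### A. Saturation at High SNR

Suppose $R(\theta)$ is the Gram matrix of unit vectors $v_i(\theta)$ with $|\dot v_i|\le\gamma$. Fix $A$ with $2\le|A|\le4$, and label its channels so that $\tau_1^A\le\tau_2^A\le\cdots$. We drop the superscript $A$.

With $\Omega=R_A^{-1}$, we have $\operatorname{tr}\Omega\le4/\tau_1^2$. Hence
$$
|u^{\mathsf T}\dot R_Au|\le4\gamma|u|\sqrt{u^{\mathsf T}R_Au}\le\frac{8\gamma}{\tau_1}\,u^{\mathsf T}R_Au.
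$$
From $(R_A\Omega)_{11}=1$ and $\Omega_{ii}\ge1$ we get $\Omega_{11}\le4\sqrt{\Omega_{11}\Omega_{22}}$, that is, $\tau_2\le4\tau_1$. Factoring $\det R_A$ into successive conditional variances gives $\kappa_A\le\tau_1\tau_2/\sqrt{1-R_{12}^2}$. By (35) and Theorem 1,
$$
F(\theta)\lesssim\frac{M^{13}\gamma^2}{\min_{i\ne j}\sqrt{1-R_{ij}^2}}.\tag{36}
$$

Consider now an array with input $C(\theta)X+\sigma V$, where $X$ and $V$ are independent standard Gaussian vectors. Assume that $C(\theta)$ is continuously differentiable with nonzero rows $c_i$. This includes direction finding with any number of Gaussian sources.

Take $v_i$ proportional to $(c_i,\sigma e_i)$. Then
$$
|\dot v_i|\le\frac{|\dot c_i|}{|c_i|},\qquad 1-R_{ij}^2\ge\frac{\sigma^2}{|c_i|^2+\sigma^2}.
$$
For a fixed array and fixed $\theta$, (36) shows that $F(\theta)=O(\sigma^{-1})$ as $\sigma\to0$. If no two rows of $C(\theta)$ are proportional, then $F(\theta)=O(1)$. In that case the exact Cramér-Rao bound has a floor at high SNR, which no choice of higher-order statistics can remove.

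### B. Estimation of the Noise Power

Let the input be $CX+\sqrt\theta\,V$, where $C$ is a fixed $M\times r$ matrix with $M>r$ and any $r$ of its rows are linearly independent. We evaluate (10) from the covariance $CC^{\mathsf T}+\theta I$ as $\theta\to0$.

Sets with $|A|\le r$ contribute $O(1)$. For $|A|>r$, the determinant has order $\theta^{|A|-r}$ and each $(\tau_i^A)^2$ has order $\theta$. Thus $\kappa_A\asymp\theta^{r/2}$, and (35) applies with $a=1/\theta$. This order is attained for $|A|=r+1$, because (8) shows that $1-(\rho_{ij}^A)^2$ is then a rational function with a simple zero at $\theta=0$.

With constants depending on $C$, Theorem 1 gives
$$
F(\theta)\asymp\theta^{\,r/2-2}\quad(r=1,2,3),\qquad F(\theta)=O(1)\quad(r\ge4).\tag{37}
$$
Up to a smooth change of parameter, the example of Section I-B is an instance with $r=3$.

## VI. Conclusion

For hard-limited zero-mean Gaussian arrays, four is the smallest degree at which the moment approximation of the Fisher information is reliable uniformly over all covariances. Up to a factor polynomial in the array size, the information is given by a closed-form expression in sub-arrays of at most four channels. It can also be computed to any relative accuracy in randomized polynomial time.

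The constants are absolute, but the compactness argument in Section II does not provide their values, and the operation count of Section IV is a theoretical guarantee. The exponent $13$ is not optimized. In the comparison of $F$ with $\Lambda$ it cannot be below $2$: for $R=I$ and $\dot R_{ij}=1$ for all $i\ne j$, one has $\Lambda=1$ and $F=(2/\pi)^2\binom M2$. Nonzero input means or thresholds are not covered by the present proof.

## References

[1] M. S. Stein and J. A. Nossek, "A pessimistic approximation for the Fisher information measure," *IEEE Trans. Signal Process.*, vol. 65, 2017.

[2] R. G. Jarrett, "Bounds and expansions for Fisher information when the moments are known," *Biometrika*, vol. 71, 1984.

[3] M. Stein, A. Mezghani, and J. A. Nossek, "A lower bound for the Fisher information measure," *IEEE Signal Process. Lett.*, vol. 21, 2014.

[4] M. S. Stein, J. A. Nossek, and K. Barbé, "Fisher information lower bounds with applications in hardware-aware nonlinear signal processing," arXiv:1512.03473.

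[5] M. Stein, K. Barbé, and J. A. Nossek, "DOA parameter estimation with 1-bit quantization: Bounds, methods and the exponential replacement," arXiv:1602.05462.

[6] M. S. Stein, "Spectral power parameter estimation of random sources with binary sampled signals," arXiv:1910.12309.

[7] O. Bar-Shalom and A. J. Weiss, "DOA estimation using one-bit quantized measurements," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 38, 2002.

[8] J. H. Van Vleck and D. Middleton, "The spectrum of clipped noise," *Proc. IEEE*, vol. 54, 1966.

[9] R. L. Plackett, "A reduction formula for normal multivariate integrals," *Biometrika*, vol. 41, 1954.

[10] N. R. Chaganty and H. Joe, "Efficiency of generalized estimating equations for binary responses," *J. R. Stat. Soc. B*, vol. 66, 2004.

[11] D. Fotakis, A. Kalavasis, V. Kontonis, and C. Tzamos, "Efficient algorithms for learning from coarse labels," arXiv:2108.09805.

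[12] I. I. Dikin, "Iterative solution of problems of linear and quadratic programming," *Soviet Math. Dokl.*, vol. 8, 1967.

[13] M. J. Tsatsomeros, "Principal pivot transforms: Properties and applications," *Linear Algebra Appl.*, vol. 307, 2000.

[14] S. A. Goreinov and E. E. Tyrtyshnikov, "The maximal-volume concept in approximation by low-rank matrices," *Contemp. Math.*, vol. 280, 2001.

[15] E. Veach and L. J. Guibas, "Optimally combining sampling techniques for Monte Carlo rendering," in *Proc. SIGGRAPH*, 1995.

[16] L. Lovász and S. Vempala, "Fast algorithms for logconcave functions: Sampling, rounding, integration and optimization," in *Proc. FOCS*, 2006.

[17] Y. Kook and S. S. Vempala, "Sampling and integration of logconcave functions by algorithmic diffusion," arXiv:2411.13462.
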